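\documentclass[10pt,a4paper,DIV=10]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cc}{\mathcal C}
\newcommand{\dd}{\mathcal D}
\newcommand{\FO}{\textsf{\upshape FO}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\Ex}{E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Fourier Obstructions to Tuple-Independent Representations of
Uncountable Probabilistic Databases}
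\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic databases (PDBs) are commonly specified as first-order views of
tuple-independent PDBs. Grohe and Lindner (PODS '19) showed that some infinite
PDBs have no such representation. The known counterexamples are countable, and
they give too much probability to instances with large active domains.

We study PDBs over the reals, with views that have no built-in order or
arithmetic, and find an obstruction of a different kind. Take a Poisson process
on $[0,1)$ and reweight each nonempty instance by $w(\text{sum of its values})$,
where $w$ is continuous, positive and $1$-periodic. We prove that the result is
a first-order view of a tuple-independent PDB if and only if the number of
Fourier coefficients of $w$ of absolute value above $e^{-t}$ is polynomially
bounded in $t$. The lower bound holds for all generic views, even uncomputable
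ones. It yields a PDB without a representation that has infinitely
differentiable densities, the size distribution of a tuple-independent PDB, and
the same probabilities as that PDB up to a factor $1\pm\eps$.

We also show that $n$ values drawn uniformly subject to a sum of at most $1$
require relations of arity $n$. This is optimal when the only other outcome is
the empty instance and has positive probability. Finally, in contrast to the
countable case, the null events of a PDB alone can force unbounded arity.
\end{abstract}

\section{Introduction}
A probabilistic database (PDB) is a probability distribution on database
instances. The simplest ones are \emph{tuple-independent}: their facts occur
independently of each other. Correlations can then be introduced by applying a
view, and first-order views suffice to obtain every finite PDB in this way
\cite{Suciu+2011}. Grohe and Lindner \cite{GL19} extended tuple-independence to
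infinite universes and showed that this completeness result is lost
\cite[Proposition~4.9]{GL19}. Their counterexample has infinite expected size.
Their framework includes real-valued attributes, but they left the uncountable
theory to future work.

A counterexample with huge instances says little about well-behaved data. For
example, let a database list the durations of an unknown number of consecutive
jobs, each a fraction of a day. A Poisson process on $[0,1)$ is a
tuple-independent model of this list. Now we learn something about the total
duration. It may be at most one day, or the last job may tend to finish at a
certain time of day. We account for this by reweighting every instance with a
function $w$ of its sum. \emph{Can the resulting correlations be generated from
independent facts?} The independent facts may have any fixed arity and any
distribution, and they may carry hidden attributes. \emph{Is this at least
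possible if $w$ is smooth and nearly constant?}

We show that the answer to the second question is no, and for continuous,
positive, $1$-periodic $w$ we answer the first one completely.
Section~\ref{sec:pdb} sets up PDBs over the reals. As in \cite{GL19}, views can
test values for equality but have no built-in order or arithmetic. In
Section~\ref{sec:def} we construct representations for certain mixtures of
hidden Markov models (Proposition~\ref{pro:construction}). We then prove a
necessary criterion for PDBs of values in $[0,1)$ with bounded densities: the
distribution of the sum can have only few non-negligible Fourier coefficients
(Theorem~\ref{thm:spectrum}). This criterion applies to all generic views. For
the weights above the two results match (Theorem~\ref{thm:main}). Every analytic
weight of this kind is admissible, and some infinitely differentiable ones are
not (Example~\ref{exa:smooth}). Hence neither the size distribution nor
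closeness to a tuple-independent PDB within a factor $1\pm\eps$ guarantees a
representation. In Section~\ref{sec:hard} we turn to hard constraints on the sum
and determine the exact arity they require (Theorem~\ref{thm:arity}).

\subsection*{Related Work}
The closest work is that of Carmeli, Grohe, Lindner and Standke \cite{CGLS},
which treats countable PDBs. They prove that finiteness of all size moments is
necessary for a first-order representation. They also show that it is not
sufficient, by bounding the probability that independent facts cover a given
active domain. On the positive side, they show that first-order conditioning can
be eliminated, that countable PDBs of bounded size have representations, and
that every countable set of possible worlds carries some PDB that has one. We
borrow two ideas from them: the use of independent copies in
Lemma~\ref{lem:cond}, and the splitting of an instance into linked segments that
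each receive a root of its weight.

Uncountable PDBs were given a foundation in point process theory in
\cite{GL22b}, and uncountable tuple-independent PDBs were constructed and
related to Poisson processes in \cite{GL22a}. We are not aware of earlier
criteria, beyond size moments, for an uncountable PDB to be a view of these.

Our proofs use several standard devices. These are M\"obius inversion between
injective and arbitrary maps \cite{Lovasz}, random colorings \cite{AYZ}, and
covers by rectangles as in communication complexity \cite{KN}. Countable
mixtures of product distributions also occur in the distributed simulation of
continuous random variables \cite{LE}, where the cost is the entropy of the
mixture. In Section~\ref{sec:hard} the relevant quantity is instead a sum of
square roots of the weights. That argument resembles the classical fact that the
integral operator with kernel $\one[x\le y]$ is not of trace class.

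\section{Preliminaries}
We write $\NN$ for the positive integers, $\TT$ for $\RR/\ZZ$ with Lebesgue
measure, and $\one[\cdot]$ for indicators.

\subsection{Instances and Views}
The universe is $\RR$. Countably many auxiliary labels can be stored in it by
identifying them with integers. A schema $\tau$ is a finite set of relation
symbols of positive arity, and its \emph{arity} is the largest of these. An
instance $I$ is a finite set of facts, and $\adom(I)$ is the set of elements
occurring in $I$. A \emph{view} maps instances of one schema to instances of
another. An \emph{\FO-view} is given by first-order formulas that use the input
relations, equality and constants.

A view $V$ is \emph{generic} if there is a finite set $K\subseteq\RR$ such that
$V$ commutes with all permutations of $\RR$ that fix $K$ pointwise. Then
$\adom(V(I))\subseteq\adom(I)\cup K$. All \FO-views are generic, and so are
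Datalog and second-order views (see \cite{AHV}). A generic view need not be
computable. It is always measurable, because its behavior depends only on the
relation symbols of the input facts and on the equalities among their entries
and the elements of $K$.

\subsection{Fourier Series and Partitions}
Let $\chi(t)\coloneqq\exp(2\pi\mathrm it)$. The Fourier coefficients of a
$1$-periodic function $w$ are $\hat w(k)\coloneqq\int_0^1w(t)\chi(-kt)\,dt$ for
$k\in\ZZ$. We use Parseval's identity and the nonnegativity of the Fej\'er
kernel $F_\ell(t)\coloneqq\sum_{|j|<\ell}(1-|j|/\ell)\chi(jt)$; see
\cite{Katznelson}.

\begin{definition}
Let $d\in\NN$. A countable family $(c_k)$ of complex numbers is
\emph{$d$-sparse} if the number of $k$ with $|c_k|>e^{-t}$ is $O(t^d)$ as
$t\to\infty$. It is \emph{sparse} if it is $d$-sparse for some $d$.
\end{definition}

By grouping the terms with $e^{-t-1}<|c_k|\le e^{-t}$, we see that a $d$-sparse
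family satisfies
\begin{equation}\label{eq:roots}
\sum_k|c_k|^{1/s}\le O(1)+\sum_{t\ge1}O(t^d)\,e^{-t/s}=O(s^{d+1})
\qquad(s\in\NN).
\end{equation}

We also need M\"obius inversion in the partition lattice.

\begin{fact}[see \cite{Lovasz}]\label{fac:moebius}
Let $\pi$ be a partition of a finite set $X$ into $q$ blocks. There are integers
$\mu(\pi,\rho)$, indexed by the coarsenings $\rho$ of $\pi$, such that
$\sum_\rho|\mu(\pi,\rho)|=q!$ and, for every $z\colon X\to\RR$,
\[
\one[\text{the nonempty fibers of $z$ form $\pi$}]
=\sum_\rho\mu(\pi,\rho)\,\one[\text{$z$ is constant on each block of $\rho$}].
\]
\end{fact}

\section{Probabilistic Databases over the Reals}\label{sec:pdb}
For a Borel set $F$ of facts, let $\mathcal E_F$ be the set of instances that
meet $F$. A \emph{PDB} is a probability measure on the instances of a schema,
with the $\sigma$-algebra generated by the events $\mathcal E_F$. Following
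\cite[Definition~4.1]{GL19}, it is \emph{tuple-independent} if the events
$\mathcal E_F$ are independent for pairwise disjoint sets $F$.

\subsection{Representations}
Let $\nu$ be a probability measure on facts and let $\lambda\ge0$. Draw $M$ from
the Poisson distribution with mean $\lambda$, and draw $f_1,\dots,f_M$
independently from $\nu$. The random instance $\{f_1,\dots,f_M\}$ is
tuple-independent. We call it the \emph{Poisson PDB} with \emph{intensity}
$\lambda\nu$. Up to sure facts, there are no other tuple-independent PDBs.

\begin{fact}[cf.\ \cite{GL22a}]\label{fac:normal}
Every tuple-independent PDB is the distribution of $I_0\cup\{f_1,\dots,f_M\}$
for a fixed instance $I_0$ and some $\lambda$ and $\nu$, where $\nu$ may have
atoms.
\end{fact}

The appendix derives this from the standard characterization of Poisson
processes.

\begin{definition}
A PDB is \emph{representable with arity $r$} if it is the image $V(\cc)$ of a
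tuple-independent PDB $\cc$, whose schema has arity at most $r$, under a generic
view $V$. It is \emph{\FO-definable with arity $r$} if $V$ can be chosen as an
\FO-view. We omit the arity if some $r$ will do.
\end{definition}

In lower bounds we always assume $I_0=\emptyset$. This loses nothing, because
$J\mapsto V(I_0\cup J)$ is generic with respect to $K\cup\adom(I_0)$.

\begin{remark}
As $M=0$ has positive probability, a representable PDB has an instance of
positive probability. All our concrete examples avoid this trivial obstruction
by giving positive probability to the empty instance.
\end{remark}

The next lemma is the case of the conditioning theorem of \cite{CGLS} that we
need. Their argument does not depend on countability.

\begin{lemma}\label{lem:cond}
Let $\dd$ be a PDB in which the empty instance has probability in $(0,1)$.
Suppose that $\dd$, conditioned on being nonempty, is the image under an
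\FO-view $V$ of a tuple-independent PDB $\cc$ of arity at most $r$ conditioned
on an \FO-sentence $\psi$ of positive probability. Then $\dd$ is \FO-definable
with arity $r$.
\end{lemma}

\begin{proof}
Let $p<1$ be the probability that $\dd$ is nonempty. Take finitely many
independent copies of $\cc$ over disjoint schemas, so many that some copy
satisfies $\psi$ with probability $p'>p$. Add an independent unary fact of
probability $p/p'$. If this fact is present and some copy satisfies $\psi$, the
new view applies $V$ to the first such copy. Otherwise it returns $\emptyset$.
\end{proof}

\subsection{Layers and Weights}
A \emph{value PDB} has a single unary relation whose entries almost surely lie
in $[0,1)$. We regard its instances as finite sets $D$ of reals and let
$\sigma(D)\coloneqq\sum_{x\in D}x$. For $n\in\NN$, the \emph{$n$th layer} is the
restriction of the probability measure to the event $|D|=n$. The layer has
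\emph{density} $p_n$ if for all events $\mathcal A$,
\[
\Pr\big(|D|=n,\ D\in\mathcal A\big)
=\int_{[0,1)^n}\one\big[\{x_1,\dots,x_n\}\in\mathcal A\big]\,p_n(x)\,dx .
\]

\begin{definition}
For a bounded Borel function $w\colon[0,\infty)\to[0,\infty)$, let $\dd_w$ be
the value PDB with $\Pr(D=\emptyset)=1/Z$ and
\[
p_n(x)=\frac{w(x_1+\dots+x_n)}{Z\,n!}\qquad(n\in\NN),
\]
where $Z\ge1$ is the normalizing constant.
\end{definition}

For the constant function $1$, the PDB $\dd_1$ is the Poisson PDB whose
intensity is Lebesgue measure on $[0,1)$.

\section{Definability in the Uncountable}\label{sec:def}

\subsection{Construction}
We begin with a sufficient criterion. It covers densities that are computed by
reading the values one at a time with a small number of hidden states.

\begin{proposition}\label{pro:construction}
Let $(c_k)_{k\in\NN}$ be nonnegative and $d$-sparse, let $H\ge1$, and let
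$q_n=O(n)$. For $n,k\in\NN$, let $h_{n,k}\in[0,H]^{q_n}$, and let $A_{n,k}$ be a
Borel function from $[0,1)$ to nonnegative $q_n\times q_n$ matrices such that
$\int_0^1A_{n,k}(x)\,dx$ has row sums at most $1$. Indices start at $0$. Suppose
that a value PDB $\dd$ has $\Pr(D=\emptyset)>0$ and, for some $Z>0$, the
densities
\begin{equation}\label{eq:hmm}
p_n(x)=\frac1{Z\,n!}\sum_kc_k\,
\big(A_{n,k}(x_1)\cdots A_{n,k}(x_n)\,h_{n,k}\big)_0\qquad(n\in\NN).
\end{equation}
Then $\dd$ is \FO-definable with arity $d+7$.
\end{proposition}

\begin{proof}
We may assume $\Pr(D=\emptyset)<1$. Let $g\coloneqq d+5$. For each $n$, put
$s\coloneqq\lceil n/g\rceil$ and fix a decomposition $n=n_1+\dots+n_s$ with
$1\le n_b\le g$. A \emph{state} is a label $(n,k,b,v)$ with $0\le b\le s$ and
$0\le v<q_n$, where $v=0$ if $b=0$. We identify all states with $b=0$ with one
constant \textsf{start}, and all states with $b=s$ with one constant
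\textsf{end}.

We use a single relation $R$ of arity $g+2$. For all $n,k$, all $1\le b\le s$
and all admissible $v,v'$, consider the facts
\[
R\big((n,k,b-1,v),\,(n,k,b,v'),\,x_1,\dots,x_{n_b},\dots,x_{n_b}\big),
\qquad x\in[0,1)^{n_b},
\]
in which the last value is repeated as often as needed. On these facts we put
the measure with density
\[
(c_k/n!)^{1/s}\,\big(A_{n,k}(x_1)\cdots A_{n,k}(x_{n_b})\big)_{v,v'}
\]
in $x$, multiplied by $h_{n,k}(v')$ if $b=s$. Let $\Lambda$ be the sum of all
these measures. It has no atoms.

We check that $\Lambda$ is finite. For fixed $n,k,b$, the mass summed over $v$
and $v'$ is at most $Hq_n(c_k/n!)^{1/s}$. From $n!\ge(n/e)^n$ and
$n/s\ge g-g^2/(n+g)$ we get $(n!)^{-1/s}=O(n^{-g})$. By \eqref{eq:roots}, the
total mass is therefore
\[
\lambda\le\sum_ns\cdot Hq_n\cdot O(s^{d+1})\cdot O(n^{-g})
=\sum_nO(n^{-2})<\infty .
\]

Let $\cc$ be the Poisson PDB with intensity $\Lambda$. Read each fact as an edge
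from its first entry to its second. Let $\psi$ say that exactly one fact leaves
\textsf{start}, exactly one enters \textsf{end}, and every other state that
occurs is entered exactly once and left exactly once. The possible edges form an
acyclic graph. Thus, almost surely, $\psi$ holds if and only if the instance is
a path from \textsf{start} to \textsf{end}. Let $V$ return all entries of the
last $g$ columns.

On instances with $s$ facts, $\cc$ is the image of
$e^{-\lambda}\Lambda^{\otimes s}/s!$. Exactly one of the $s!$ orderings of a path
lists its edges consecutively, so consecutively listed paths have the measure
$e^{-\lambda}\Lambda^{\otimes s}$. Along a path with parameters $n,k$, the
factors $(c_k/n!)^{1/s}$ multiply to $c_k/n!$, and summing over the indices $v$
gives the matrix product in \eqref{eq:hmm}. Hence, for all events $\mathcal A$,
\[
\Pr_{I\sim\cc}\big(I\models\psi,\ V(I)\in\mathcal A\big)
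=e^{-\lambda}Z\Pr_{D\sim\dd}\big(D\ne\emptyset,\ D\in\mathcal A\big),
\]
and Lemma~\ref{lem:cond} applies.
\end{proof}

To treat $\dd_w$, we want the hidden state to hold the running sum. Rounding the
values to a grid introduces an error. If we round randomly with the Fej\'er
kernel, this error can be undone exactly at the end.

\begin{lemma}\label{lem:round}
Let $L\in\NN$ and $0<\delta\le H$. For every $n$ there are $q=O(n)$ and
continuous functions $\kappa_u\colon\RR\to[0,1]$, for $u\in\ZZ/q\ZZ$, with
$\sum_u\kappa_u=1$ and the following property. For every trigonometric
polynomial $h\ge\delta$ of degree at most $L$ with $\sum_j|\hat h(j)|\le H$,
there is $h^*\colon\ZZ/q\ZZ\to[0,2H]$ such that for all $y\in\RR^n$,
\[
h(y_1+\dots+y_n)=\sum_{u_1,\dots,u_n}h^*(u_1+\dots+u_n)
\prod_{i=1}^n\kappa_{u_i}(y_i).
\]
\end{lemma}

The calculation is given in the appendix.

\begin{corollary}\label{cor:upper}
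If $w$ is continuous, positive and $1$-periodic, and $\hat w$ is $d$-sparse,
then $\dd_w$ is \FO-definable with arity $d+7$.
\end{corollary}

\begin{proof}
By \eqref{eq:roots} the Fourier series of $w$ converges absolutely, and hence to
$w$. Let $a\coloneqq\min w$ and choose $L\in\NN$ with
$\Delta\coloneqq\sum_{|k|>L}|\hat w(k)|\le a/4$. Put
\[
c_1\coloneqq1,\qquad
h_1(t)\coloneqq\sum_{|k|\le L}\hat w(k)\chi(kt)-2\Delta\ \ge\ a-3\Delta\ \ge\ a/4 .
\]
For $k>L$, write $\hat w(k)=c_k\chi(\alpha_k)$ with $c_k\ge0$ and let
$h_k(t)\coloneqq4+2\cos(2\pi(t+\alpha_k))$. For $1<k\le L$, let $c_k\coloneqq0$
and $h_k\coloneqq1$. Since $4\sum_{k>L}c_k=2\Delta$, we have
$w(t)=\sum_kc_kh_k(kt)$. The family $(c_k)$ is $d$-sparse, and all $h_k$ satisfy
the assumptions of Lemma~\ref{lem:round} with the same $L,\delta,H$. Thus
\eqref{eq:hmm} holds with $A_{n,k}(x)_{v,v'}\coloneqq\kappa_{v'-v}(kx)$ and
$h_{n,k}\coloneqq h_k^*$.
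\end{proof}

\subsection{A Necessary Criterion}
In the construction, all facts on a path have to agree on the frequency $k$, and
this is why $\hat w$ has to be sparse. We now show that no representation avoids
such a cost. For a value PDB, let
\[
a_n(k)\coloneqq\Ex\big(\one[|D|=n]\cdot\chi(-k\,\sigma(D))\big)
\qquad(n\in\NN,\ k\in\ZZ).
\]

\begin{theorem}\label{thm:spectrum}
For every value PDB that is representable with arity $r$, there is a constant
$C$ with the following property. If the $n$th layer has a density bounded by
$B$, and $m\ge\max\{n,8r^2\}$ is an integer, then
\[
|a_n(k)|\le(1+B)\,(C/m)^m
\]
for all but at most $C\,m^{64r^3m/n}$ integers $k$.
\end{theorem}

The idea is that $n$ output values come from at least $n/r$ facts. Such a fact
is unlikely to share a rare element with another fact. If it shares none, the
view knows little about its values, and then it damps almost all frequencies. In
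both cases it contributes a small factor to $a_n(k)$.

\begin{proof}
Let $D=V(\{f_1,\dots,f_M\})$, with $\lambda$ and $\nu$ as in
Fact~\ref{fac:normal}, where $V$ has input schema $\tau$ and is generic with
respect to $K$. Put
\[
\theta\coloneqq m^{-16r^2m/n},\qquad\text{so that}\qquad\theta^{n/(4r)}=m^{-4rm}.
\]

\emph{Types.} Call $u\in\RR$ \emph{heavy} if $u\in K$ or
$\nu\{f: u\text{ occurs in }f\}>\theta$, and \emph{light} otherwise. There are
at most $r/\theta+|K|$ heavy elements.

For $\emptyset\ne Q\subseteq\{1,\dots,r\}$, let $\sigma_Q(f)\in\TT$ be the sum
modulo $1$ of the entries of $f$ at the positions in $Q$, if $f$ has these
positions. The image of $\nu$ under $\sigma_Q$ has mass at most $1$. Let $W_Q$
be the union of a Borel null set that carries its singular part and the set on
which the density of its absolutely continuous part exceeds $1/\theta$. Then
$W_Q$ has Lebesgue measure at most $\theta$, and $W\coloneqq\bigcup_QW_Q$ has
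measure at most $2^r\theta$.

The \emph{type} of a fact $f$ consists of its relation symbol, the equalities
among its entries, its heavy entries with their positions, and the set of all
$Q$ with $\sigma_Q(f)\in W$. We identify a type with the Borel set of its facts.
The number $T$ of types is at most $C_1\theta^{-r}$, where $C_1$ depends only on
$r$, $|\tau|$ and $|K|$.

\emph{Exceptional frequencies.} Call a type $t$ \emph{$Q$-spread} if $\sigma_Q$
is defined on $t$ and takes its values outside $W$. Let
\[
b_{t,Q}(k)\coloneqq\int_t\chi(-k\sigma_Q(f))\,d\nu(f),\qquad
\beta_Q(k)\coloneqq\sum_{t\ Q\text{-spread}}|b_{t,Q}(k)| .
\]
If $t$ is $Q$-spread, the image of $\nu|_t$ under $\sigma_Q$ has mass $\nu(t)$
and a density bounded by $1/\theta$. Parseval's identity gives
$\sum_k|b_{t,Q}(k)|^2\le\nu(t)/\theta$, and the Cauchy--Schwarz inequality then
gives $\sum_k\beta_Q(k)^2\le T/\theta$. So the number of $k$ with
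$\beta_Q(k)>\theta$ for some $Q$ is at most
\[
2^rT\theta^{-3}\le2^rC_1\theta^{-4r}=2^rC_1\,m^{64r^3m/n}.
\]
From now on, fix $k$ with $\beta_Q(k)\le\theta$ for all $Q$.

\emph{Shapes.} A \emph{cell} is a pair $(i,j)$ where $j$ is a position of $f_i$.
The \emph{shape} of an outcome consists of $M$, the types $t_1,\dots,t_M$ of the
facts, and the partition $\pi$ of the cells with light entries according to
equality of these entries. Two outcomes of the same shape differ by a
permutation of $\RR$ that fixes all heavy elements. By genericity, the shape
determines which heavy elements belong to $D$ and which blocks of $\pi$ have
their entry in $D$.

Only shapes of positive probability with $|D|=n$ contribute to $a_n(k)$. For
these, $D$ has no heavy element, because the $n$th layer has a density. For each
such shape, mark one cell in each of the $n$ blocks whose entry is in $D$. Let
$Q_i$ be the set of marked positions of $f_i$, and call $i$ \emph{active} if
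$Q_i\ne\emptyset$. At least $n/r$ indices are active, and
\[
\chi(-k\sigma(D))=\prod_{i\text{ active}}\chi(-k\sigma_{Q_i}(f_i)).
\]
Let $S$ be the set of active $i$ for which $t_i$ is $Q_i$-spread. We divide the
contributing shapes into three classes.

\emph{Class 1: $M>m$.} These shapes have total probability at most
$\lambda^m/m!\le(e\lambda/m)^m$.

\emph{Class 2: $M\le m$ and $|S|<n/(2r)$.} At least
$\ell\coloneqq\lceil n/(2r)\rceil$ active indices lie outside $S$. So $D$ has
$\ell$ pairwise disjoint nonempty subsets whose sums modulo $1$ lie in $W$. For
uniform $x\in[0,1)^n$, the sums over disjoint nonempty sets of coordinates are
independent and uniform in $\TT$. As $\ell\le n\le m$, this class has total
probability at most
\[
B\,(\ell+1)^n(2^r\theta)^\ell\le B\,m^{3rm}\theta^{n/(4r)}\le B\,m^{-m}.
\]

\emph{Class 3: $M\le m$ and $|S|\ge n/(2r)$.} We condition on $M$ and group the
shapes by $\pi$, the marked cells and $S$. Within a group only the types vary.
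By Fact~\ref{fac:moebius}, a shape contributes
$\sum_\rho\mu(\pi,\rho)\,E_\rho(t_1,\dots,t_M)$, where
\[
E_\rho(t_1,\dots,t_M)\coloneqq
\Ex\Big(\one[\text{entries agree on each block of }\rho]
\prod_{i\le M}\one[f_i\in t_i]
\prod_{i\text{ active}}\chi(-k\sigma_{Q_i}(f_i))\Big).
\]
Fix a group and $\rho$. Join distinct indices $i,i'$ if some block of $\rho$
contains cells of both facts. By independence, $E_\rho$ is a product with one
factor for each connected component of this graph. For each component, we sum
the absolute value of its factor over all types of its members that have the
prescribed light positions and, for members $i\in S$, are $Q_i$-spread.
\begin{itemize}
\item For a component with $c\ge2$ members, the sum is at most the probability
that the cells of $\rho$ in these facts have light entries that agree on each
block. Reveal the facts along a spanning tree. Every fact after the first must
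contain a light element that is already known. So the sum is at most
$\theta^{c-1}\le\theta^{c/2}$.
\item For a component $\{i\}$ with $i\in S$, the type $t_i$ decides whether the
equalities required by $\rho$ hold. The factor is thus $0$ or $b_{t_i,Q_i}(k)$,
and the sum is at most $\beta_{Q_i}(k)\le\theta$.
\item For any other component, the sum is at most $1$.
\end{itemize}
Multiplying these bounds, the sum of $|E_\rho|$ over the shapes of the group is
at most $\theta^{|S|/2}\le m^{-4rm}$.

There are at most $(rm+1)^{rm}$ choices for $\pi$, including its ground set, at
most $2^{rm}$ for the marked cells, and at most $2^m$ for $S$. Moreover,
$\sum_\rho|\mu(\pi,\rho)|\le(rm)^{rm}$. The product of these four numbers is at
most $(8r^2m^2)^{rm}\le m^{3rm}$. After averaging over $M$, the class
contributes at most $m^{-rm}\le m^{-m}$ in absolute value.

Altogether, $|a_n(k)|\le(e\lambda/m)^m+(1+B)m^{-m}$. The theorem follows with
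$C\coloneqq\max\{e\lambda+1,\,2^rC_1\}$.
\end{proof}

\subsection{Exact Thresholds}
For positive periodic weights, the necessary criterion meets the construction.

\begin{theorem}\label{thm:main}
Let $w$ be continuous, positive and $1$-periodic. The following are equivalent.
\begin{enumerate}
\item $\dd_w$ is \FO-definable.
\item $\dd_w$ is representable.
\item $\hat w$ is sparse.
\end{enumerate}
More precisely, if $\hat w$ is $d$-sparse, then $\dd_w$ is \FO-definable with
arity $d+7$. If $\dd_w$ is representable with arity $r$, then $\hat w$ is
$128r^3$-sparse.
\end{theorem}

\begin{proof}
In view of Corollary~\ref{cor:upper}, only the last claim remains. The sum of
$n$ independent uniform values is uniform modulo $1$, so
$a_n(k)=\hat w(k)/(Z\,n!)$. All densities are bounded by $B\coloneqq\max w$.
Apply Theorem~\ref{thm:spectrum} with $m=2n$. For large $n$, all but
$C(2n)^{128r^3}$ integers $k$ satisfy
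\[
|\hat w(k)|\le Z(1+B)\,n!\,\Big(\frac C{2n}\Big)^{2n}
\le Z(1+B)\Big(\frac{C^2}{4n}\Big)^n\le e^{-n}.\qedhere
\]
\end{proof}

\begin{example}\label{exa:smooth}
If $|\hat w(k)|=O(\exp(-|k|^\gamma))$ for some $\gamma>0$, then $\hat w$ is
sparse. So all positive $1$-periodic weights that are analytic, or belong to
some Gevrey class, give \FO-definable PDBs. Now let $0<\eps<1$ and
\[
w(t)\coloneqq1+\delta\sum_{k\ge1}k^{-\ln k}\cos(2\pi kt),
\]
where $\delta>0$ is so small that $|w-1|\le\eps$. The coefficients decay faster
than every power of $k$, so $w$ is infinitely differentiable. Since $w$ has mean
$1$, the PDB $\dd_w$ has the same size distribution as the tuple-independent PDB
$\dd_1$, and the two agree on every event up to a factor in $[1-\eps,1+\eps]$.
However, $\exp((1+o(1))\sqrt t)$ of the coefficients exceed $e^{-t}$. Hence
$\dd_w$ is not representable.
\end{example}

The same threshold appears when one mixes tuple-independent PDBs that all have
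expected size $1$.

\begin{corollary}\label{cor:mix}
Let $(c_k)_{k\in\NN}$ be a probability distribution. Draw $k$ with probability
$c_k$, and then draw from the Poisson PDB with intensity $(1+\cos2\pi kx)\,dx$
on $[0,1)$. The resulting PDB is \FO-definable if $(c_k)$ is sparse, and it is
not representable otherwise.
\end{corollary}

\begin{proof}
The densities have the form \eqref{eq:hmm} with $Z=e$, $q_n=1$, $h_{n,k}=1$ and
$A_{n,k}(x)=1+\cos2\pi kx$. This proves the first claim. They are bounded by
$2^n/(e\,n!)\le1$, and $a_n(k)=c_k/(e\,2^nn!)$ for $k\ge1$. If the PDB is
representable, Theorem~\ref{thm:spectrum} with $m=2n$ shows for large $n$ that
$c_k\le2e\,(C^2/(2n))^n\le e^{-n}$ for all but polynomially many $k$.
\end{proof}

We can also fix $n$ in Theorem~\ref{thm:spectrum} and let $m$ grow. This treats
weights that are not periodic, such as a penalty $\exp(-\max\{0,t-t_0\})$ for
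exceeding a budget, and it works for every unbounded size distribution.

\begin{corollary}\label{cor:kink}
Let $t_0>0$ and $w\colon[0,\infty)\to[0,\infty)$. Suppose that on each of
$[0,t_0)$ and $(t_0,\infty)$, the function $w$ agrees with an infinitely
differentiable function on $\RR$, and that there is a least order $\alpha\ge0$
at which the derivatives of these two functions differ at $t_0$. Let
$n>\max\{t_0,\alpha+3\}$. If a value PDB is representable with arity $r$, and
its $n$th layer has as density a positive multiple of $w(x_1+\dots+x_n)$, then
$n\le64(\alpha+1)r^3$.
\end{corollary}

\begin{proof}
The density $u_n$ of the sum of $n$ independent uniform values is $n-2$ times
continuously differentiable, positive on $(0,n)$, and zero elsewhere. Up to a
positive factor, $a_n(k)=\int w(t)u_n(t)\chi(-kt)\,dt$. The function $wu_n$,
extended by zero, has $\alpha+2$ continuous derivatives away from $t_0$, with
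one-sided limits at $t_0$. Its first derivative to jump at $t_0$ is that of
order $\alpha$. Integrating by parts $\alpha+2$ times gives
$|a_n(k)|=c\,k^{-\alpha-1}+O(k^{-\alpha-2})$ for some $c>0$ as $k\to\infty$. The
density of the layer is bounded, say by $B$. As $m\to\infty$, at least
$m^{(1-o(1))m/(\alpha+1)}$ integers $k$ satisfy $|a_n(k)|>(1+B)(C/m)^m$. By
Theorem~\ref{thm:spectrum}, $1/(\alpha+1)\le64r^3/n$.
\end{proof}

\section{Hard Constraints and Arity}\label{sec:hard}
For the constraint $\sigma(D)\le1$, Corollary~\ref{cor:kink} shows that $n$
values need arity $\Omega(n^{1/3})$. We now show that they need arity $n$, which
is the arity of a single fact holding all of them. The reason is that values
from different facts can rarely come close to the budget without a risk of
exceeding it.

For a value PDB, $n\ge2$ and $\eps>0$, let $\eta(\eps)$ be the supremum over
$t\in\RR$ of the probability of the event
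\begin{equation}\label{eq:corner}
\begin{gathered}
|D|=n\text{, and some }\emptyset\ne E\subsetneq D\text{ satisfies}\\
\sigma(E)\in[t-\eps,t]\quad\text{and}\quad\sigma(D\setminus E)\in[1-t-\eps,1-t].
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:boundary}
Consider a value PDB that is representable with arity $r<n$. Suppose that
$\Pr(|D|=n,\ \sigma(D)>1)=0$ and that $\Pr(|D|=n,\ u\in D)=0$ for every
$u\in\RR$. Then there is a nondecreasing function $G$ with $G(0)=0$ and
$G(z)=o(\sqrt z)$ as $z\to0$ such that, for all $\eps>0$,
\[
\Pr\big(|D|=n,\ \sigma(D)\ge1-\eps\big)\le G(\eta(\eps)).
\]
\end{lemma}

\begin{proof}
Again let $D=V(\{f_1,\dots,f_M\})$, with $\nu$, $\tau$ and $K$ as before. Let
$U$ be the countable set consisting of $K$ and all $u$ with
$\nu\{f: u\text{ occurs in }f\}>0$. Almost surely, facts with distinct indices
share only elements of $U$, and $|D|=n$ implies $D\cap U=\emptyset$.

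Let $\mathcal B_m$ be the event that $M=m$, $|D|=n$, $\sigma(D)\ge1-\eps$, and
$f_1$ contains an element of $D$. By symmetry, the probability to be bounded is
at most $\sum_{m\ge1}m\Pr(\mathcal B_m)$. Fix $m$ and write
$J\coloneqq\{f_2,\dots,f_m\}$.

A \emph{template} is an atom whose entries are variables or elements of $U$,
taken up to renaming of the variables. A fact \emph{matches} a template $\alpha$
if it arises from $\alpha$ by giving the variables pairwise distinct values that
do not occur in $\alpha$. Let $v_\alpha$ be the probability that $f_1$ matches
$\alpha$. Let $v'_{m,\alpha}$ be the probability that all elements of $\alpha$
lie in $\adom(J)\cup K$. Both are taken given $M=m$. Counting the templates that
are possible for one outcome gives
\begin{equation}\label{eq:templates}
\sum_\alpha v_\alpha\le2^r,\qquad
\sum_\alpha v'_{m,\alpha}\le|\tau|\,(rm+|K|+r)^r .
\end{equation}

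\emph{Rectangles.} Fix a template $\alpha$, a nonempty set $Q$ of its variables,
and a set of \emph{red} elements in $U\setminus K$. Let $X$ be the set of facts
that match $\alpha$ such that the value of each variable is red or lies outside
$U$. Let $Y$ be the set of $(f_2,\dots,f_m)$ such that
\begin{itemize}
\item $\adom(J)$ has no red element, and $\adom(J)\cup K$ contains all elements
of $\alpha$; and
\item if $f$ matches $\alpha$ with values outside $\adom(J)\cup K$, then
$V(J\cup\{f\})$ has $n$ elements and contains the values of exactly the
variables in $Q$.
\end{itemize}
By genericity, neither the second condition nor the set
$V(J\cup\{f\})\cap(\adom(J)\cup K)$ depends on the choice of $f$.

Let $\mathcal R$ be the event that $M=m$, $f_1\in X$ and $(f_2,\dots,f_m)\in Y$,
and suppose that it has positive probability. On $\mathcal R$, the values of the
variables in $f_1$ almost surely avoid $\adom(J)\cup K$. So $|D|=n$, and $D$ is
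the disjoint union of the set $E$ of values of $Q$, which depends only on $f_1$,
and a set that depends only on $J$. Note that $1\le|E|\le r<n$. Given
$\mathcal R$, the sums $\sigma(E)$ and $\sigma(D\setminus E)$ are independent
and add up to at most $1$. If $t$ is the essential supremum of the first, then
the second is almost surely at most $1-t$. Hence, on $\mathcal R$, the
inequality $\sigma(D)\ge1-\eps$ almost surely implies \eqref{eq:corner}.
Therefore
\begin{equation}\label{eq:rect}
\Pr(\mathcal B_m\cap\mathcal R)
\le\min\big\{\eta(\eps),\ \Pr(M=m)\,v_\alpha v'_{m,\alpha}\big\},
\end{equation}
and this also holds if $\Pr(\mathcal R)=0$.

\emph{Covering.} Color each element of $U\setminus K$ red independently with
probability $1/(m+1)$. Given an outcome in $\mathcal B_m$, obtain $\alpha$ from
$f_1$ by replacing the elements outside $\adom(J)\cup K$ by variables, and let
$Q$ be the set of variables whose values lie in $D$. For almost every outcome,
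$\alpha$ is a template and $Q\ne\emptyset$. The outcome lies in the
corresponding event $\mathcal R$ as soon as at most $r$ specified elements are
red and at most $rm$ others are not. This has probability at least
$(m+1)^{-r}(1-\frac1{m+1})^{rm}\ge(e(m+1))^{-r}$. Summing \eqref{eq:rect} over
$\alpha$ and $Q$ and averaging over the coloring proves the claimed bound with
\[
G(z)\coloneqq\sum_{m\ge1}m\,(2e(m+1))^r
\sum_\alpha\min\big\{z,\ \Pr(M=m)\,v_\alpha v'_{m,\alpha}\big\}.
\]

Finally, $\min\{z,y\}/\sqrt z\le\min\{\sqrt z,\sqrt y\}$. By
\eqref{eq:templates} and the Cauchy--Schwarz inequality,
$\sum_\alpha(v_\alpha v'_{m,\alpha})^{1/2}$ is polynomially bounded in $m$,
while $\Pr(M=m)^{1/2}$ decays faster than every power of $m$. By dominated
convergence, $G(z)/\sqrt z\to0$.
\end{proof}

Let $\mathcal S_n$ be the distribution of $\{x_1,\dots,x_n\}$ for a uniform
point of the simplex $\{x\ge0:\sum_ix_i\le1\}$. Let $\mathcal S_n^=$ be defined
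in the same way from the face $\{x\ge0:\sum_ix_i=1\}$.

\begin{theorem}\label{thm:arity}
Let $n\ge2$. A value PDB is not representable with arity $n-1$ if its $n$th
layer is
\begin{enumerate}
\item a positive multiple of $\mathcal S_n$, or
\item nonzero and absolutely continuous with respect to $\mathcal S_n^=$.
\end{enumerate}
In both cases, if the empty instance has positive probability and carries all
the remaining mass, then the PDB is \FO-definable with arity $n$.
\end{theorem}

\begin{proof}
Suppose that the PDB is representable with arity $n-1$. In both cases
Lemma~\ref{lem:boundary} applies.

In case (1), the layer has a density bounded by $n!$. For uniform $x\in[0,1)^n$,
the sums over two disjoint nonempty sets of coordinates are independent and have
densities bounded by $1$. So $\eta(\eps)\le2^nn!\,\eps^2$, and the bound in the
lemma is $o(\eps)$. But for $\eps<1$ the probability it bounds equals
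$\Pr(|D|=n)(1-(1-\eps)^n)\ge\eps\Pr(|D|=n)$, a contradiction.

In case (2), assign to each Borel set of reals the expected number of subsets
$\emptyset\ne E\subsetneq D$ with sum in this set, on the event $|D|=n$. This is
a finite measure without atoms. Its mass on intervals of length $\eps$ therefore
tends to $0$ uniformly, and so $\eta(\eps)\to0$. The lemma gives
$\Pr(|D|=n)=0$, again a contradiction.

For the upper bound, take the Poisson PDB with one $n$-ary relation whose
intensity is the distribution of the increasing enumeration of $D$, given
$|D|=n$. Apply Lemma~\ref{lem:cond} to the sentence saying that there is exactly
one fact, and to the view that returns its entries.
\end{proof}

For every countable PDB, some \FO-definable PDB has the same null events
\cite{CGLS}. Over the reals this fails, even if the empty instance has positive
probability.

\begin{corollary}
Let $\dd$ be empty with probability $1/2$, and distributed as $\mathcal S_n^=$
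with probability $2^{-n}$ for each $n\ge2$. No PDB with the same null events as
$\dd$ is representable.
\end{corollary}

\begin{proof}
Case (2) of Theorem~\ref{thm:arity} applies to such a PDB for every $n\ge2$.
\end{proof}

\section{Conclusions}
Over the reals, a PDB can lack a tuple-independent representation even though
its instances are no larger than those of a Poisson process and its
probabilities are nearly the same. For positive continuous periodic weights on
the sum, and for the mixtures of Corollary~\ref{cor:mix}, we located the
boundary exactly. In both families, first-order views achieve everything that
generic views do.

We have not characterized the \FO-definable uncountable PDBs in general. Two more
specific questions also remain. The first is the optimal arity in
Theorem~\ref{thm:main}. If $d$ is least such that $\hat w$ is $d$-sparse, our
bounds place it between $\Omega(d^{1/3})$ and $O(d)$. The second concerns
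periodic weights with zeros. The proof of necessity still applies to them, but
Lemma~\ref{lem:round} needs a positive lower bound.

\appendix
\section*{Appendix: Omitted Proofs}

\subsection*{Proof of Fact~\ref{fac:normal}}
Let $I$ be drawn from a tuple-independent PDB. For a Borel set $F$ of facts, the
events $I\cap F'=\emptyset$ with Borel $F'\subseteq F$ are closed under
intersection and generate the $\sigma$-algebra of $I\cap F$. Hence the
restrictions of $I$ to pairwise disjoint Borel sets are independent. The count
$|I\cap F|$ is measurable, being the limit of the number of parts met by $I$ in
successively finer dyadic partitions of $F$.

The facts $f$ of positive probability $p_f$ form a countable set $F_0$, and
$\sum_fp_f<\infty$ \cite[Proposition~3.4 and Lemma~4.6]{GL19}. A simple point
process on a Borel space that has independent increments and no fixed atoms is a
Poisson process \cite[Chapter~12]{Kallenberg}. This applies to $I\setminus F_0$,
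whose intensity is finite because $I$ is finite.

Let $I_0$ be the finite set of facts with $p_f=1$. For every other $f\in F_0$,
add an atom of mass $-\ln(1-p_f)$ at $f$ to the intensity. These masses have a
finite sum. In the resulting Poisson process, each such $f$ occurs at least once
with probability $p_f$, independently of everything else. Writing the total
intensity as $\lambda\nu$ gives the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:round}}
Choose an integer $c>L$ with $(1-L/c)^{-1}\le1+\delta/H$. Let $\ell\coloneqq cn$,
$q\coloneqq2\ell$ and $\kappa_u(y)\coloneqq F_\ell(y-u/q)/q\ge0$. If $|j|\le L$
and $|j'|<\ell$, then $j\equiv j'\pmod q$ only for $j=j'$. Thus
\begin{equation}\label{eq:fejer}
\sum_u\kappa_u(y)\,\chi(ju/q)=(1-|j|/\ell)\,\chi(jy)\qquad(|j|\le L).
\end{equation}
The case $j=0$ gives $\sum_u\kappa_u=1$. Define the real-valued function
\[
h^*(v)\coloneqq\sum_{|j|\le L}\hat h(j)\,(1-|j|/\ell)^{-n}\,\chi(jv/q).
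\]
Applying \eqref{eq:fejer} to each of $y_1,\dots,y_n$ yields the identity in the
lemma. By Bernoulli's inequality,
$1\le(1-|j|/\ell)^{-n}\le(1-L/c)^{-1}\le1+\delta/H$. Hence
$|h^*(v)-h(v/q)|\le\delta$, and so $0\le h^*\le H+\delta\le2H$. \qed

\end{document}
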